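# Sharp Minimax Bounds for Wavelet Spectral Density Estimation under Cumulant Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the estimation in $L_2$ of a bounded spectral density from a ball of the Besov space $B^m_{p,q}$. The time series has zero mean, is stationary in the wide sense, and has summable cumulants of the orders $3,\dots,K$. Using cumulants of all orders, Neumann (1996) obtained the rate $T^{-2m/(2m+1)}$.

We determine the asymptotic minimax risk, including its constant, for $8\le K\le\infty$, $1\le p\le q$ and $m>\max\{1/p,1/2\}$. It is the value of a Bayes problem in which the noise is least favorable among the laws with prescribed Gaussian moments. It agrees with the risk for Gaussian series if $K=\infty$ or $p=2$, and is strictly larger otherwise.

We also find the minimax rate for all finite $K\ge4$ and all $m,p,q$, up to a logarithmic factor in one boundary case. If $K\ge16$, an estimator that needs to know only $K$ attains the rate $T^{-2m/(2m+1)}$ simultaneously for all $p\ge1$, $m\ge1/p$.

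*Mathematics Subject Classification.* Primary 62M15; Secondary 62G07, 62C20.

*Key words and phrases.* Spectral density estimation, wavelet shrinkage, cumulants, minimax constant, adaptation.

## 1. Introduction

This paper asks how accurately a spectral density can be estimated when the law of the series is restricted only through its cumulants. Spectra with sharp peaks are commonly modelled by balls in Besov spaces $B^m_{p,q}$ with $p<2$. In Gaussian white noise, Donoho and Johnstone (1998) expressed the minimax risk over such balls through scalar Bayes problems, and showed that nonlinear rules are needed to attain it.

Neumann (1996) carried wavelet thresholding over to non-Gaussian series. He assumed a spectral density of bounded variation and cumulant sums of every order $i$ bounded by $C^i(i!)^{1+\gamma}$. His Theorem 5.2 gives the rate $T^{-2m/(2m+1)}$ for optimally chosen thresholds. His Theorem 6.1 gives a data-driven version that loses a logarithmic factor.

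More is known for Gaussian series. Efromovich and Pinsker (1981) found the exact constant over ellipsoids, Comte (2001) obtained adaptive rates over Besov balls, and Golubev, Nussbaum and Zhou (2010) proved equivalence to white noise. In regression with independent errors, thresholding reaches the Gaussian rate, and even its Gaussian performance, under moment conditions; see Neumann and Spokoiny (1995), Delyon and Juditsky (1996) and Averkamp and Houdré (2005). Neumann and Leucht (2025) estimate a trend of bounded variation under a fourth order cumulant condition. To our knowledge, the minimax risk for spectral densities over Besov balls has not been determined under finitely many cumulant conditions.

Suppose that the cumulants up to order $K$ are summable and that the spectral density is bounded. Put $r=2\lfloor K/4\rfloor$ and $s=m+1/2-1/p$. We prove three results.

1. The main result, Theorem 5.2, gives the minimax risk up to a factor $1+o(1)$ if $8\le K\le\infty$, $p\le q$, $m>\max\{1/p,1/2\}$ and $rs>2m$. The last condition is automatic for $p\ge1$. For $K=\infty$ the constant is the Gaussian one, without any growth condition on the cumulants. For $p\neq2$, no finite $K$ yields the Gaussian constant.
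2. For $p<2$, the rate $T^{-2m/(2m+1)}$ holds if $rs>2m$ and is unattainable if $rs<2m$. Theorem 5.1 gives the slower rate, and for $q\ge p$ the exact logarithmic factor on the boundary.
3. For $K\ge8$, a data-driven estimator attains the rate exponents that belong to $4\lfloor K/8\rfloor-2$ in place of $r$, with no logarithmic loss off the corresponding boundary. If $mp\ge1$ and $K\equiv0,1,2,3\pmod 8$, no estimator that adapts to all Hölder balls has a better exponent.

The lower bounds rest on an embedding. A sequence model whose bounded noise imitates enough Gaussian moments can be realized, at almost the full noise level, by a series whose cumulants of orders $3,\dots,K$ vanish.

Section 2 introduces the model and the empirical coefficients, and Section 3 studies their moments. The embedding is stated in Section 4, the minimax results in Section 5 and the adaptive results in Section 6. Section 7 contains remarks and Section 8 all proofs.

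## 2. Basic tools

We observe $X_1,\dots,X_T$ from a real zero mean process that is stationary in the wide sense. Its covariances are $c_h$ and its spectral density is $f(\omega)=(2\pi)^{-1}\sum_h c_he^{ih\omega}$, $\omega\in\Pi=[-\pi,\pi]$. We write $g[h]=(2\pi)^{-1}\int_\Pi g(\omega)e^{-ih\omega}d\omega$, and $\xi$ denotes a standard normal variable.

The periodized Meyer basis (Meyer (1992), Daubechies (1992)) is mapped onto itself by $\omega\mapsto-\omega$. Adding each wavelet of level $j+1$ to its mirror image and dividing by $\sqrt2$ gives functions $\psi_{j,k}$, $j\ge0$, $k=1,\dots,2^j$. We assign $(2\pi)^{-1/2}$ and $\pi^{-1/2}\cos\omega$ to the level $j=-1$. The result is an orthonormal basis of the even functions in $L_2(\Pi)$.

Each $\psi_{j,k}$ is a trigonometric polynomial of degree less than $2^{j+2}$. Since Meyer's wavelet and scaling function are Schwartz functions,
$$\sup_\omega\sum_k|\psi_{j,k}(\omega)|\le C2^{j/2},\qquad \|\psi_{j,k}\|_1\le C2^{-j/2},\tag{2.1}$$
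and the projection kernel $H_J(x,y)=\sum_{j\le J}\sum_k\psi_{j,k}(x)\psi_{j,k}(y)$ satisfies
$$|H_J(x,y)|+2^{-J}|\partial_xH_J(x,y)|\le C2^J(1+2^J|x-y|)^{-2},\qquad x,y\in[0,\pi].\tag{2.2}$$

Let $\alpha_{j,k}=\int f\psi_{j,k}$ and $\alpha_j=(\alpha_{j,k})_k$. Fix $4\le K\le\infty$, $m,B,R>0$, $0<p,q\le\infty$ and arbitrary finite constants $C_i\ge0$. We assume:

**(A1)** $E|X_t|^i<\infty$ and $\sup_{t_1}\sum_{t_2,\dots,t_i}|\mathrm{cum}(X_{t_1},\dots,X_{t_i})|\le C_i$ for all integers $3\le i\le K$.

**(A2)** $0\le f\le B$ and $\|(2^{js}\|\alpha_j\|_p)_{j\ge0}\|_q\le R$, where $s=m+1/2-1/p$.

Condition (A2) is the usual sequence description of a Besov ball. Let $\mathcal P_K$ be the class of these processes, and put
$$\mathcal R_T(K)=\inf_{\widehat f}\sup_{\mathcal P_K}E\|\widehat f-f\|^2_{L_2(\Pi)},\qquad r=2\lfloor K/4\rfloor .$$
Throughout, $T$ is large, and constants do not depend on $T,j,k$ or on the member of $\mathcal P_K$.

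Let $s_*=m$ for $p\ge2$ and $s_*=\max\{s,mp/2\}$ for $p<2$. By (A2) and (2.1), $\|\alpha_j\|_\infty\le C2^{-j\max\{s,1/2\}}$. Hence
$$\|\alpha_j\|_\infty^{2-p}\|\alpha_j\|_p^p\le C2^{-2js_*}\qquad(p<2).\tag{2.3}$$
Together with Hölder's inequality for $p\ge2$, this gives in all cases
$$\|\alpha_j\|_2^2\le C2^{-2js_*},\qquad \sum_{|h|>H}c_h^2\le CH^{-2s_*}\quad(H\ge1).\tag{2.4}$$

Define $J$ and $D=2^{J+2}$ by $D\le T/\log T<2D$, and let $\mathcal J=\{(j,k):j\le J\}$. For a fixed integer $l$, take $l$ consecutive intervals of length $\lfloor T/l\rfloor$ in $\{1,\dots,T\}$ and remove $2D$ points at both ends of each. This leaves windows $W_1,\dots,W_l$ of length $M\sim T/l$. The empirical coefficients are
$$\widetilde\alpha^{(i)}_{j,k}=\frac1M\sum_{t\in W_i}\sum_h\psi_{j,k}[h]\,X_tX_{t+h},\qquad (j,k)\in\mathcal J.$$
They are exactly unbiased. We put $z^{(i)}_{j,k}=\sqrt T(\widetilde\alpha^{(i)}_{j,k}-\alpha_{j,k})$. In Section 5 we take $l=1$ and drop the superscript.

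## 3. Moments of the empirical wavelet coefficients

We begin with a deterministic inequality. The indices of an array will be called its *legs*. They range over $\{1,\dots,T\}$, and $\|\cdot\|$ is the Euclidean norm of the entries.

**Lemma 3.1.** *Let some legs of the arrays $G_1,\dots,G_a$ be grouped into $b$ disjoint blocks, each containing legs of at least two arrays. Give each block a weight array indexed by its legs. Assume that each weight either has absolute sum at most $C$ when any one index is fixed, or is a matrix of operator norm at most $C$. Multiply all arrays and weights, and sum over the legs in the blocks. The resulting array has norm at most $C^b\prod_i\|G_i\|$.*

**Proposition 3.1.** *Assume (A1) and (A2) with $K<\infty$, and let $(j,k)\in\mathcal J$.*

*(i) $E|z^{(i)}_{j,k}|^r\le C$.*

*(ii) Let $l=1$, $m>\max\{1/p,1/2\}$ and $v_{j,k}=4\pi\int\psi_{j,k}^2f^2$. As $j,T\to\infty$, uniformly in $k$ and over $\mathcal P_K$,*
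$$Ez_{j,k}^i=v_{j,k}^{i/2}E\xi^i+o(1),\qquad i\le r.$$

*(iii) Let $K\ge4l$, $j\ge0$, $\emptyset\ne S\subset\{1,\dots,l\}$ and $b_j=1+2^jD^{-2s_*}$. For all real $w_k$,*
$$E\Big(\sum_kw_k\prod_{i\in S}z^{(i)}_{j,k}\Big)^2\le Cb_j\sum_kw_k^2.$$

## 4. Embedding of non-Gaussian sequence models

By Proposition 3.1(ii), the first $r$ moments of a coefficient are asymptotically Gaussian. The next theorem is a converse. For $y\in\mathbb R^{\mathcal J}$ let $g_y=\sum y_{j,k}\psi_{j,k}$.

**Theorem 4.1.** *Let $4\le K<\infty$, let $a,b,c>0$ with $c+3a<b$, and put $\sigma=2c\sqrt{\pi/T}$. For large $T$ there is a Markov kernel from $\mathbb R^{\mathcal J}$ to $\mathbb R^T$ with the following property. Let*
$$y=\alpha+\sigma z,\tag{4.1}$$
*where $\alpha$ is nonrandom, the joint moments of $z$ up to order $r+1$ are those of a standard normal vector, and $\|g_y\|_\infty\le a$ almost surely. Then the kernel turns $y$ into the first $T$ values of a zero mean, wide sense stationary process with spectral density $b+g_\alpha$ and vanishing cumulants of the orders $3,\dots,K$.*

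The kernel depends neither on $\alpha$ nor on the law of $z$, which may therefore vary with $\alpha$. By Bessel's inequality, every estimator of $f$ yields a randomized estimator of $\alpha$ in (4.1) whose risk is no larger.

## 5. Wavelet estimators of the spectral density

### 5.1. Rates of convergence

For $p<2$ define
$$\kappa=\frac{p(r-2)}{r-p},\qquad \rho_r=\begin{cases}rs/(rs+1),& mp\ge1,\\ rmp/(r+2mp),& mp\le1.\end{cases}$$

**Theorem 5.1.** *Let $4\le K<\infty$.*

*(i) If $p\ge2$ or $rs>2m$, then $\mathcal R_T(K)\asymp T^{-2m/(2m+1)}$.*

*(ii) If $rs<2m$, then $\mathcal R_T(K)\asymp T^{-\rho_r}$, and $\rho_r<2m/(2m+1)$.*

*(iii) If $p<2$ and $rs=2m$, then*
$$C^{-1}(\log T)^{(1-\kappa/q)_+}\le T^{2m/(2m+1)}\mathcal R_T(K)\le C(\log T)^{1-\kappa/(p\vee q)}.$$

*The upper bounds are attained by soft thresholding.*

**Remark 5.1.** The bounds in (iii) agree for $q\ge p$. Eight cumulants give the rate in (i) for all $p\ge1$, $m>1/p$. For $B^1_{1,\infty}$, which contains the functions of bounded variation, the rate is $T^{-1/2}$ if $K\le7$, $T^{-2/3}\log T$ if $8\le K\le11$, and $T^{-2/3}$ if $K\ge12$.

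### 5.2. The exact asymptotic risk

Let $\mathcal M_r(t)$ be the set of laws $\nu$ of real pairs $(\theta,z)$ with $\|\theta\|_{L_p(\nu)}\le t$ and
$$E(z^i\mid\theta)=E\xi^i\quad(i<r),\qquad E(z^r\mid\theta)\le E\xi^r.$$
For $r=\infty$ we require $z$ to be standard normal and independent of $\theta$. Put
$$\mathrm{mmse}(\nu)=E\,\mathrm{var}(z\mid\theta+z)=E\,\mathrm{var}(\theta\mid\theta+z),\qquad \beta_r(t)=\sup_{\nu\in\mathcal M_r(t)}\mathrm{mmse}(\nu).$$
With $\sigma_T=2B\sqrt{\pi/T}$, let
$$\mathcal B_r(T)=\sigma_T^2\sup\Big\{\sum_{j\ge0}2^j\beta_r(t_j):\ \big\|(\sigma_T2^{j(m+1/2)}t_j)_j\big\|_q\le R\Big\}.$$
For $r=\infty$ this is the minimax Bayes risk of Donoho and Johnstone (1998), whose method we extend.

**Theorem 5.2.** *Let $8\le K\le\infty$, $p\le q$, $m>\max\{1/p,1/2\}$ and $rs>2m$.*

*(i) $\mathcal R_T(K)=(1+o(1))\,\mathcal B_r(T)$.*

*(ii) The minimax risk over the Gaussian processes satisfying (A2) is $(1+o(1))\,\mathcal B_\infty(T)$.*

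*(iii) Let $K<\infty$. If $p=2$, then $\mathcal B_r(T)=\mathcal B_\infty(T)$. If $p\ne2$, then*
$$\liminf_{T\to\infty}\mathcal R_T(K)/\mathcal B_\infty(T)>1.$$

The constants $C_i$ do not enter. In particular, the loss in (iii) persists when all cumulants of the orders $3,\dots,K$ are required to vanish.

## 6. Adaptive shrinkage

Let $8\le K<\infty$, $l=2\lfloor K/8\rfloor$ and $r'=2l-2$. Fix a level $0\le j\le J$, and put
$$n=2^j,\qquad y_k^{(i)}=\sqrt T\,\widetilde\alpha^{(i)}_{j,k},\qquad y_k=\frac1l\sum_{i=1}^ly_k^{(i)},\qquad Y_k=\prod_{i=1}^ly_k^{(i)}.$$
The product $Y_k$ estimates $(\sqrt T\alpha_{j,k})^l$ with little bias, and it needs no variance estimate. Unbiased estimation of even powers is a familiar device; see Lepski, Nemirovski and Spokoiny (1999).

We cut $y$ into layers according to amplitude. Let $\chi_\lambda(x)=\max\{-\lambda,\min\{x,\lambda\}\}$. If $l\ge4$, define for $\lambda=2,4,8,\dots$, $\lambda\le T$,
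$$\Delta_\lambda=\chi_\lambda-\chi_{\lambda/2},\qquad U_\lambda=\sum_k\min\{Y_k,\lambda^l\}.$$
If $l=2$, use a single layer with $\Delta(x)=x$ and $U=\sum_kY_k$.

Let $\widehat\delta_\lambda$ be the projection of $(\Delta_\lambda(y_k))_k$ onto the centered Euclidean ball of radius $(U_\lambda)_+/\sqrt n$. Put $\widehat\alpha_j=T^{-1/2}\sum_\lambda\widehat\delta_\lambda$, use $\widetilde\alpha^{(1)}_{-1,k}$ at the coarsest level, and set $\widehat f^{\,\rm ad}=\sum_{\mathcal J}\widehat\alpha_{j,k}\psi_{j,k}$. This estimator depends on the data and on $K$ only.

**Theorem 6.1.** *Let $8\le K<\infty$. For all $m,p,q,B,R$ and $C_i$,*
$$\sup_{\mathcal P_K}E\|\widehat f^{\,\rm ad}-f\|^2\le C\begin{cases}T^{-2m/(2m+1)},& p\ge2\text{ or }r's>2m,\\ T^{-2m/(2m+1)}\log T,& p<2,\ r's=2m,\\ T^{-\rho_{r'}},& r's<2m.\end{cases}$$

The passage from $r$ to a smaller index is unavoidable.

**Theorem 6.2.** *Let $4\le K<\infty$, $mp\ge1$ and $0<\epsilon<1/(2s)$. Suppose that $\widehat f$ has risk $O(T^{\epsilon-1})$ uniformly over the members of $\mathcal P_K$ with constant spectral density. Then*
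$$\sup_{\mathcal P_K}E\|\widehat f-f\|^2\ge C^{-1}T^{-((r-2)s+2s\epsilon)/((r-2)s+1)}.$$

An estimator that is rate optimal on all Hölder balls ($p=q=\infty$) meets the hypothesis for every $\epsilon$. For $K\le7$ we have $r=2$, so no such estimator exists. For $K\ge8$, $\widehat f^{\,\rm ad}$ is one. If moreover $K\equiv0,1,2,3\pmod8$, then $r'=r-2$, and for $mp\ge1$ its exponent is the best possible among such estimators.

## 7. Concluding remarks

1) The lower bounds describe what cumulant conditions alone can deliver. They make no assertion about narrower models, such as linear processes with independent innovations.

2) The estimator in Theorem 5.2 depends on the class and is obtained from a minimax theorem. We do not claim that the exact constant can be attained adaptively.

3) For $q<p$, the exact constant and the power of the logarithm in Theorem 5.1(iii) remain open. So does the best adaptive exponent in general when $mp<1$, or when $K\ge12$ and $K\equiv4,\dots,7\pmod8$.

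## 8. Proofs

**Proof of Lemma 3.1.** A matrix weight can be absorbed into one of its two arrays at the cost of a factor $C$, leaving the identity matrix as weight. So we may assume that all weights are of the first kind, and pass to absolute values.

Consider one block with weight $w$, and fix all other legs. The arrays meeting the block become functions $u_1,\dots,u_d$, $d\ge2$, and
$$\sum w\prod_iu_i\le\Big(\sum wu_1^2\Big)^{1/2}\Big(\sum wu_2^2\Big)^{1/2}\prod_{i>2}\|u_i\|_\infty\le C\prod_i\|u_i\|.$$
This removes the block and replaces each array by its Euclidean norms over the legs in the block. The total norm of each array is unchanged. We repeat this for every block. □

**Proof of Proposition 3.1.** Fix $j$, let $n=2^j$, and let $\Sigma$ be the covariance matrix of the sample. Its operator norm is at most $2\pi B$. The variable $z^{(i)}_{j,k}$ is the centered quadratic form with matrix
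$$A^{(i)}_k(t,u)=\sqrt T M^{-1}1_{W_i}(t)\,\psi_{j,k}[t-u].$$
By Parseval's identity and (2.1), it has Euclidean norm $O(1)$, entries $O((nT)^{-1/2})$, and absolute row and column sums $O((n/T)^{1/2})$.

By the moment–cumulant formula, the mean of a product of $a$ such forms is a sum over partitions of the $2a$ legs, with cumulants as weights. Singletons contribute nothing. Centering removes the partitions in which the two legs of one matrix form a block. Thus every block meets at least two matrices, and Lemma 3.1 with $a=r$ gives (i).

Regard the blocks of a partition as vertices and the matrices as edges. A connected component with $v$ vertices and $e$ edges has $e\ge2$ and $v\le e$. Suppose that its weights are all of the first kind in Lemma 3.1. As in Rudzkis (1978) and Neumann (1996), sum along a spanning tree from the leaves to the root, and bound the remaining edges by their largest entries. The component then contributes at most
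$$CT(n/T)^{(v-1)/2}(nT)^{-(e-v+1)/2}=C(n/T)^{e/2-1}n^{v-e}.\tag{8.1}$$

(ii) Here $s_*>1/2$. By (2.4) and the Cauchy–Schwarz inequality on dyadic blocks, $\sum_{|h|>H}|c_h|\le CH^{1/2-s_*}$. So (8.1) applies to every component, and it tends to zero unless $v=e=2$. Hence $Ez_{j,k}^i=\bar v^{i/2}E\xi^i+o(1)$, where, with $\psi=\psi_{j,k}$ and $A=A_k$,
$$\bar v=\mathrm{tr}(A\Sigma A\Sigma+A\Sigma A'\Sigma)=\frac{4\pi^2T}{M^2}\sum_h(M-|h|)_+\big\{(\psi f)[h]^2+(\psi^2f)[h]\,f[h]\big\}.$$
Replacing $(M-|h|)_+$ by $M$ causes an error $o(1)$. For the first term this holds because $\psi f$ is within $o(1)$ in $L_2$ of a polynomial of degree $2D=o(M)$. For the second it follows from $|(\psi^2f)[h]|\le C$ and the tail bound on $c_h$. Parseval's identity gives $\bar v=v_{j,k}+o(1)$.

(iii) Let $Z_k=\prod_{i\in S}z^{(i)}_{j,k}$. We bound the variance of $\sum w_kZ_k$ first.

The covariance of $Z_k$ and $Z_{k'}$ is the sum over those partitions in which some block meets both groups of matrices. Fix such a partition. Summing over the blocks inside each group gives arrays $G_k$ and $\bar G_{k'}$, each with at least one leg left. By Lemma 3.1, the partition contributes at most $C\|\sum w_kG_k\|\,\|\sum w_k\bar G_k\|$ to the variance.

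Choose a remaining leg $t$ of $G_k$, and write the matrix to which it belongs as a Fourier integral. Up to an indicator in $t$,
$$G_k(t,\cdot)=\frac{\sqrt T}{2\pi M}\int e^{\pm it\omega}\psi_{j,k}(\omega)F_k(\omega,\cdot)\,d\omega .$$
Here $F_k(\omega,\cdot)$ arises from replacing that matrix by a vector with entries of modulus at most one. So $\|F_k(\omega,\cdot)\|\le C\sqrt T$ by Lemma 3.1. Bessel's inequality, the Cauchy–Schwarz inequality and (2.1) give
$$\Big\|\sum_kw_kG_k\Big\|^2\le C\int\Big(\sum_k|w_k\psi_{j,k}|\Big)^2\le C\sum_kw_k^2.$$
The same holds for $\bar G_k$, so the variance is at most $C\sum w_k^2$.

It remains to show that $\sum_k(EZ_k)^2\le Cb_j$. If all blocks of a partition have size at least three, then $v<e$ in every component, and its contribution to $EZ_k$ is $O(1/n)$ by (8.1).

Otherwise a block of size two joins matrices from different windows. In that block we may replace $\Sigma$ by $\Sigma^\circ=(c_{t-u}1_{|t-u|>D})$, and $\|\Sigma^\circ\|^2\le CTD^{-2s_*}$ by (2.4). By Lemma 3.1 the contribution is at most $C\|A_k\Sigma^\circ\|$, where $A_k$ is one of the two matrices or its transpose. Since $\sum_k\psi_{j,k}^2\le Cn$, we have $\sum_k\|A_kx\|^2\le C(n/T)\|x\|^2$ for all vectors $x$. Hence $\sum_k\|A_k\Sigma^\circ\|^2\le CnD^{-2s_*}$. □

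From now on $\gamma$ is the Gauss–Hermite quadrature law with $2K+1$ nodes. It has an atom at zero, and its moments up to order $K$ are those of $\xi$. Since a Vandermonde matrix has full rank, we have:

**(Q)** Every vector sufficiently close to $(E\xi^i)_{0\le i\le K}$ is the moment vector of a measure $\gamma'\ge\gamma/2$ on the same nodes. The analogous statement holds for $\gamma\otimes\gamma$.

**Proof of Theorem 4.1.** We use $g_y$ to modulate the variances of Gaussian Fourier coefficients, and cancel the resulting cumulants by independent summands. A large integer $d$ and a small $c'>0$ are fixed in steps (A) and (B).

(A) *Completing the noise.* Let $N$ be the least multiple of $d$ with $2N\ge T+D$. Put $\omega_\nu=\pi(\nu-1/2)/N$ for $\nu=1,\dots,N$, and $c_T=\sigma\sqrt{N/2\pi}$, so that $c_T\to c$. For even trigonometric polynomials $g$ of degree less than $2N$,
$$\frac{2\pi}N\sum_\nu g(\omega_\nu)=\int_\Pi g.\tag{8.2}$$
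Hence $H=(2\pi N^{-1}H_J(\omega_\nu,\omega_{\nu'}))$ is an orthogonal projection. The vector $(\sigma g_z(\omega_\nu))_\nu$ has the moments of $N(0,c_T^2H)$ up to order $r+1$.

Let $P$ average over consecutive blocks of $d$ indices, and let $Q=I-P$. By (2.2), as operators on $\ell_\infty$, $H$ is bounded while $QH$ and $HQ$ are $O(dD/T)=o(1)$. Therefore
$$(I-H)P(I-H)=P-H+\mathcal E,\qquad \mathcal E=HQ+QH-HQH=o(1).$$
The binomial series defines a symmetric matrix $W=(c'^2I-c_T^2\mathcal E)^{1/2}$ whose norm on $\ell_\infty$ is at most $2c'$.

Let $e_1$ be constant on blocks, with values $d^{-1/2}$ times independent $\gamma$-variables. Let $e_2$ be an independent vector of independent $\gamma$-variables. Put $e=c_T(I-H)e_1+We_2$. Then $\|e\|_\infty\le C(d^{-1/2}+c')\le a$ for suitable $d$ and $c'$. The vector $(\sigma g_z(\omega_\nu)+e_\nu)_\nu$ has the moments of $N(0,c_T^2P+c'^2I)$ up to order $r+1$.

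(B) *Compensators.* Let $b'=b-3a>c$. We need bounded random vectors $Y'\in\mathbb R^{2d}$ and $Y''\in\mathbb R^2$ whose moment generating functions agree up to order $K$ with
$$\exp\Big(\frac{b'}2|u|^2-\frac{c_T^2}{8d}|u|^4\Big)\quad\text{and}\quad\exp\Big(\frac a2|u|^2-\frac{c'^2}8|u|^4\Big),\tag{8.3}$$
respectively. For small $c'$, $Y''$ exists by (Q).

For $Y'$, let $G$ be a gamma variable with shape $d$ and mean one. Let $v=b'+\mathrm ic_Td^{-1/2}\xi$ be an independent complex variable. The moments of $\sqrt d(vG-b')$ are real. As $d,T\to\infty$ they tend to those of $N(0,b'^2-c^2)$. By (Q), for a large fixed $d$ and all large $T$ there is a bounded positive variable $S$ with $ES^i=E(vG)^i$ for $i\le K$.

Let $Y'$ be $\sqrt{2dS}$ times an independent uniform unit vector. With $G$ in place of $S$ this would be a standard normal vector. So the generating function of $Y'$ agrees up to order $K$ with $Ee^{v|u|^2/2}$, which is the first expression in (8.3).

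(C) *The kernel.* Given $y$ with $\|g_y\|_\infty\le a$, define
$$Z_\nu=\sqrt{2a+g_y(\omega_\nu)+e_\nu}\;\xi_\nu+Y'_\nu+Y''_\nu\in\mathbb R^2.$$
Here the $\xi_\nu$ are standard normal, one copy of $Y'$ is used for each block and one copy of $Y''$ for each $\nu$. All ingredients are independent. For other $y$ the kernel is defined arbitrarily.

By (A), the generating function of the first summands agrees up to order $2r+3\ge K$ with
$$\exp\Big\{\frac12\sum_\nu(2a+g_\alpha(\omega_\nu))|u_\nu|^2+\frac{c_T^2}{8d}\sum_{\text{blocks }I}\Big(\sum_{\nu\in I}|u_\nu|^2\Big)^2+\frac{c'^2}8\sum_\nu|u_\nu|^4\Big\}.$$
The quartic terms cancel against (8.3). So up to order $K$ the $Z_\nu$ have the joint moments of independent $N(0,f(\omega_\nu)I_2)$ vectors, where $f=b+g_\alpha$. The kernel returns
$$X_t=\sqrt{2\pi/N}\sum_\nu\big\langle Z_\nu,(\cos t\omega_\nu,\sin t\omega_\nu)\big\rangle,\qquad t=1,\dots,T.$$
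By (8.2), these variables have, up to order $K$, the moments of the Gaussian process $\Gamma$ with spectral density $f$.

For $t>T$ write $\Gamma_t=L_t(\Gamma_1,\dots,\Gamma_T)+\Gamma_t^\perp$, with $L_t$ linear and $\Gamma^\perp$ independent of $\Gamma_1,\dots,\Gamma_T$. Put $X_t=L_t(X_1,\dots,X_T)+\Gamma_t^\perp$, with $\Gamma^\perp$ independent of the sample. Then all moments of $X$ and $\Gamma$ agree up to order $K$. □

**Proof of Theorem 5.1.** Let $2^{x_0}=T^{1/(2m+1)}$ and $\tau(x)=\sqrt T\,2^{-x(m+1/2)}$. For $p<2$ let $2^{2s_*x_1}=T^{\rho_r}$ and $\mu(x)=\tau(x)^{-p/(r-p)}$. Put $j_i=\lfloor x_i\rfloor$.

The numbers $x_0<x_1<\log_2T$ are fixed multiples of $\log T$. Substitution gives
$$\mu(x_0)=1,\qquad\mu(x_1)^r=2^{x_1\min\{1,mp\}},\qquad2^{x_1}\mu(x_1)^2\le T,\tag{8.4}$$
$$\Phi_r(x):=T^{-1}2^x\mu(x)^{2-r}=T^{-2m/(2m+1)}2^{(x-x_0)p(2m-rs)/(r-p)},\qquad\Phi_r(x_1)=T^{-\rho_r}.\tag{8.5}$$
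In particular $\rho_r-2m/(2m+1)$ has the sign of $rs-2m$.

(A) *Upper bounds.* Keep the empirical coefficients for $j\le j_0$, at a cost $O(2^{j_0}/T)$. If $p\ge2$, discard the rest and use (2.4). If $p<2$, discard the levels $j>j_1$, at a cost $O(T^{-\rho_r})$.

For the remaining levels consider soft thresholding of $\theta+z$ at $\lambda$. The error is at most $\min\{|\theta|,2\lambda\}$ if $|z|\le\lambda$, and at most $2|z|$ otherwise. So if $Ez^r\le C$, the risk is at most
$$C(\lambda^{2-p}|\theta|^p+\lambda^{2-r}).\tag{8.6}$$
With $a_j=2^{js}\|\alpha_j\|_p$ we have $\|\sqrt T\alpha_j\|_p^p=2^j\tau(j)^pa_j^p$. Thresholding $\sqrt T\widetilde\alpha_{j,k}$ at $\mu(j)$ therefore costs $O(\Phi_r(j))$ at level $j$. Summing (8.5) proves (i) and (ii).

In case (iii) put $L=\log T$ and $q'=p\vee q$, and use the threshold $\mu(j)L^{p/((r-p)q')}$. Level $j$ then costs at most $C\Phi_r(j)L^{-\kappa/q'}(1+L^{p/q'}a_j^p)$. Since $\sum_{0\le j\le j_1}a_j^p\le CL^{1-p/q'}$, the bound follows.

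(B) *A two-point inequality.* We let the noise imitate the signal. Neumann and Leucht (2025) use this idea, and thresholds as in (A), in a sequence model corresponding to $r=4$, $p=1$. Here the noise must also have Gaussian moments.

For $\mu\ge1$ put
$$Q_\mu=c_0\mu^{-r}(\delta_\mu+\delta_{-\mu})+\gamma'.$$
By (Q), for a small $c_0>0$ independent of $\mu$ we can choose $\gamma'\ge\gamma/2$ such that $Q_\mu$ has the moments of $\xi$ up to order $r+1$.

Consider (4.1) with independent noise coordinates and $z_{j,k}\sim Q_\mu$. Let $\alpha,\alpha'$ differ only in that $\alpha_{j,k}=0$ and $\alpha'_{j,k}=\sigma\mu$. The event $y_{j,k}=\sigma\mu$ has probability at least $c_0\mu^{-r}$ under $\alpha$ and at least $\gamma(\{0\})/2$ under $\alpha'$. Given this event, $y$ has the same law in both cases. Hence every estimator satisfies
$$\mu^rE_\alpha\widehat\alpha_{j,k}^2+E_{\alpha'}(\widehat\alpha_{j,k}-\sigma\mu)^2\ge c_1\sigma^2\mu^2,\qquad c_1>0.\tag{8.7}$$

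(C) *Lower bounds.* Let $\mathcal L\subset\{0,\dots,J\}$ and $\mu_j\ge1$ satisfy
$$\mu_j^r\le C2^j,\qquad\sum_{j\in\mathcal L}2^{j/2}\mu_j\le C\sqrt T,\qquad\big\|(\mu_j^{1-r/p}/\tau(j))_{j\in\mathcal L}\big\|_q\le C.\tag{8.8}$$
Use the noise law $Q_{\mu_j}$ on the levels in $\mathcal L$ and $\gamma$ elsewhere.

At level $j\in\mathcal L$ form as many disjoint groups of $G_j=\min\{\lfloor\mu_j^r\rfloor,2^j\}$ indices as possible. They cover at least half of the level. Independently for each group, with probability $1/2$ give one uniformly chosen coefficient the value $\sigma\mu_j$. All other coefficients are zero.

Apply Theorem 4.1 with $b=B/2$, $a=B/8$ and a small $c$. By (2.1) and (8.8), $\|g_y\|_\infty\le a$ and $b+g_\alpha$ satisfies (A2).

Condition on the other groups. An empty group has prior probability $1/2$, and a given position has probability $1/(2G_j)\ge\mu_j^{-r}/2$. By (8.7), each covered coordinate has Bayes risk at least $c_1\sigma^2\mu_j^{2-r}/2$. Thus
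$$\mathcal R_T(K)\ge C^{-1}T^{-1}\sum_{j\in\mathcal L}2^j\mu_j^{2-r}.$$

The choice $\mathcal L=\{j_0\}$, $\mu_{j_0}=1$ gives $T^{-2m/(2m+1)}$ in all cases. The choice $\mathcal L=\{j_1\}$, $\mu_{j_1}=\mu(j_1)$ is admissible by (8.4) and gives (ii).

For (iii), take the levels $x_0<j\le(x_0+x_1)/2$ and $\mu_j=\mu(j)L^{p/((r-p)q)}$. As $\log\mu(x)$ is affine, (8.4) shows that the first two conditions in (8.8) hold with a power of $T$ to spare. The entries in the third equal $L^{-1/q}$. The resulting bound is $C^{-1}T^{-2m/(2m+1)}L^{1-\kappa/q}$. □

**Proof of Theorem 5.2.** (A) *The scalar problem.* We use the following compactness fact for finite $r\ge4$. Let laws $\nu_n$ have bounded $\|\theta\|_{L_p(\nu_n)}$, and let them satisfy the conditional moment constraints up to errors that tend to zero uniformly. They are tight, so a subsequence has a weak limit $\nu$.

Test the constraints against bounded continuous nonnegative functions of $\theta$, using uniform integrability for $i<r$ and Fatou's lemma for $i=r$. This shows that $\nu\in\mathcal M_r(t)$, where $t$ is the lower limit of the norms along the subsequence. Moreover,
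$$E_{\nu_n}(z+g(\theta+z))^2\to E_\nu(z+g(\theta+z))^2\quad\text{for bounded Lipschitz }g.\tag{8.9}$$
The infimum of the right side over such $g$ is $\mathrm{mmse}(\nu)$, so $\limsup\mathrm{mmse}(\nu_n)\le\mathrm{mmse}(\nu)$. Since the normal law is determined by its moments, it follows that $\beta_r\downarrow\beta_\infty$ and that $\beta_\infty(t)$ is attained.

Passing from $(\theta,z)$ to $(\theta/\lambda,\ z/\lambda+\sqrt{1-\lambda^{-2}}\,\xi)$ shows that
$$\beta_r(t)\le\beta_r(\lambda t)\le\lambda^2\beta_r(t),\qquad\lambda\ge1.\tag{8.10}$$
Also $\beta_r(t)\le C\min\{1,t^\kappa\}$ for finite $r$. For $p<2$ this follows from (8.6). For $p\ge2$ it holds with $\kappa:=2$. In both cases $\kappa(m+1/2)>1$. In particular all $\beta_r$, including $\beta_\infty$, are continuous.

It suffices to argue along subsequences on which $\sigma_T2^{j_0(m+1/2)}\to h\in(0,\infty)$. Let $\mathcal N_T=\sigma_T^22^{j_0}$ and
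$$V_r=\sup\Big\{\sum_{i\in\mathbb Z}2^i\beta_r(t_i):\ \|(h2^{i(m+1/2)}t_i)_i\|_q\le R\Big\}.$$
The series converges uniformly on the constraint set, which is compact in the product topology. So the supremum is attained. By (8.10), $\mathcal B_r(T)/\mathcal N_T\to V_r>0$. By Dini's theorem, $V_r\downarrow V_\infty$.

(B) *Upper bound.* Let $K<\infty$ and fix $L$. On the levels $|j-j_0|>L$ use the estimator of Theorem 5.1. By (2.4) and (8.5), they contribute at most $(\epsilon_L+o(1))\mathcal N_T$, where $\epsilon_L\to0$ as $L\to\infty$.

On the other levels we equalize the variances with independent standard normal variables $\xi_{j,k}$. Put
$$\theta_{j,k}=\frac{\alpha_{j,k}}{\sigma_T},\qquad\bar z_{j,k}=\frac{z_{j,k}+(4\pi B^2-v_{j,k})^{1/2}\xi_{j,k}}{2B\sqrt\pi},\qquad\bar y_{j,k}=\theta_{j,k}+\bar z_{j,k}.$$
By Proposition 3.1(ii), the moments of $\bar z_{j,k}$ up to order $r$ tend uniformly to those of $\xi$.

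At level $j=j_0+i$ estimate $\alpha_{j,k}$ by $\sigma_T(\bar y_{j,k}+g_i(\bar y_{j,k}))$, where $g_i$ has supremum norm and Lipschitz constant at most $\log T$. Let $\nu_i$ be the average over $k$ of the laws of $(\theta_{j,k},\bar z_{j,k})$. The risk on these levels equals
$$\mathcal N_T\sum_{|i|\le L}2^iE_{\nu_i}(z+g_i(\theta+z))^2.\tag{8.11}$$

The tuples $(g_i)$ form a convex set that is compact under locally uniform convergence. Expression (8.11) is convex and continuous in $(g_i)$ and affine in $(\nu_i)$. By the minimax theorem of Fan (1953), we may interchange the minimum over $(g_i)$ and the supremum over the convex hull of the tuples $(\nu_i)$ generated by $\mathcal P_K$.

All tuples in this hull satisfy the approximate conditional moment constraints. Because $q\ge p$, they also satisfy
$$\big\|\big(\sigma_T2^{(j_0+i)(m+1/2)}\|\theta\|_{L_p(\nu_i)}\big)_i\big\|_q\le R.$$
Apply (A) and (8.9) to nearly maximizing tuples. This shows that the minimax value of (8.11) is at most $(V_r+o(1))\mathcal N_T$.

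It remains to estimate $v_{j,k}$. Let $\widetilde f$ be the estimator of Theorem 5.1 truncated to $[0,B]$, and let $\widehat v_{j,k}=4\pi\int\psi_{j,k}^2\widetilde f^2$. By (2.1), $\sum_k|\widehat v_{j,k}-v_{j,k}|\le C2^j\|\widetilde f-f\|_1$. Since $|\sqrt x-\sqrt y|^2\le|x-y|$, using $\widehat v_{j,k}$ changes the estimator in mean square by at most
$$C\mathcal N_T(\log T)^2E\|\widetilde f-f\|_1=o(\mathcal N_T).$$
Averaging over the $\xi_{j,k}$ removes the randomization without increasing the risk. Letting $L\to\infty$ gives $\limsup\mathcal R_T(K)/\mathcal N_T\le V_r$. The case $K=\infty$ follows from $\mathcal P_\infty\subset\mathcal P_K$ and $V_r\downarrow V_\infty$.

(C) *Lower bound for $K<\infty$.* We first approximate a given $\nu\in\mathcal M_r(t)$ by laws in $\mathcal M_r(t)$ with bounded support and exactly Gaussian conditional moments up to order $r+1$.

Fix $\epsilon>0$ and let $A$ be large. If $|\theta|>A$, replace $\theta$ by zero and use the noise law $\gamma$. Otherwise start from $1-\epsilon$ times the conditional law of $z$, restricted to $[-A,A]$. Uniformly in $\theta$, its moments are

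- $(1-\epsilon)E\xi^i+O(1/A)$ for $0\le i<r$,
- $(1-\epsilon)E\xi^r-d_r$, with $0\le d_r\le C$, for $i=r$,
- $d_{r+1}=O(A)$ for $i=r+1$.

Add the mass $d_r/(2A^{2r})$ at each of $\pm A^2$, and the mass $|d_{r+1}|/A^{2r+2}$ at $-\mathrm{sgn}(d_{r+1})A^2$. All moments up to order $r+1$ are now $(1-\epsilon)E\xi^i+O(1/A)$. By (Q), adding a suitable $\epsilon\gamma'$ makes them exactly Gaussian.

The new law dominates $1-\epsilon$ times the restriction of $\nu$ to $[-A,A]^2$. Under that restriction, the conditional mean of $z$ given $\theta+z$ converges almost surely to the one under $\nu$ as $A\to\infty$. By Fatou's lemma, the lower limit of the new mmse is at least $(1-\epsilon)\,\mathrm{mmse}(\nu)$.

Hence, for any small $\epsilon>0$, there are a feasible sequence $(t_i)$ and finitely many such laws $\nu_i\in\mathcal M_r(t_i)$, $|i|\le L$, with $\sum2^i\mathrm{mmse}(\nu_i)\ge V_r-\epsilon$.

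Apply Theorem 4.1 with $a=\epsilon B$, $b=(1-\epsilon)B$ and $c=(1-5\epsilon)B$, so that $\sigma=(1-5\epsilon)\sigma_T$. At level $j_0+i$ draw the pairs $(\alpha_{j,k}/\sigma,z_{j,k})$ independently from $\nu_i$. Elsewhere use $\alpha_{j,k}=0$ and the noise law $\gamma$. Given $\alpha$, the noise has the required moments, and $\|g_y\|_\infty\le C\sigma2^{J/2}\to0$.

By the law of large numbers, $b+g_\alpha$ satisfies (A2) with probability tending to one. Estimators may be projected onto a box that contains the support of the prior and has squared diameter $O(\mathcal N_T)$. The exceptional event then contributes $o(\mathcal N_T)$, and
$$\mathcal R_T(K)\ge(1-5\epsilon)^2(V_r-\epsilon)\mathcal N_T-o(\mathcal N_T).\tag{8.12}$$

(D) *Gaussian series.* We use the theorem of Golubev, Nussbaum and Zhou (2010). For spectral densities that are bounded away from zero and lie in a Hölder ball of order greater than $1/2$, a Gaussian sample of length $T$ is asymptotically equivalent in Le Cam's sense to
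$$dZ=\log f\,d\omega+2\sqrt{\pi/T}\,dW,\qquad\omega\in\Pi.$$
Take the prior of (C) with $r=\infty$, truncating only $\theta$. The polynomials $g_\alpha$ have degree $O(2^{j_0})$ and supremum norm $O(2^{-j_0m})$. As $m>1/2$, the theorem applies.

Replacing the drift by $\log b+g_\alpha/b$ costs a Kullback–Leibler divergence $O(T2^{-4j_0m})=o(1)$. This leaves (4.1) with Gaussian noise of level $2b\sqrt{\pi/T}\ge\sigma$. The loss divided by $\mathcal N_T$ is bounded, so (8.12) holds with $r=\infty$ for Gaussian series. These belong to $\mathcal P_\infty$, which completes (i) and (ii).

(E) *Proof of (iii).* For $p=2$, the linear rule and the normal prior give $\beta_r(t)=t^2/(1+t^2)$ for all $r$.

For $p\ne2$ it suffices to show that $\beta_r(t)>\beta_\infty(t)$ for all $t>0$, because $V_\infty$ is attained. Suppose that equality holds for some $t$. Let $\nu=\pi_0\otimes N(0,1)$ attain $\beta_\infty(t)$, and let $\delta$ be its Bayes rule. Then $\nu$ also maximizes the mmse over $\mathcal M_r(t)$.

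For bounded $w$ with mean zero, perturb $\nu$ to $(1+\epsilon w)\nu$. With $y=\theta+z$, the Bayes rule changes by $\epsilon E(w(\theta-\delta)\mid y)/E(1+\epsilon w\mid y)$, which is $O(\epsilon)$ in $L_2$. So the mmse has derivative $Ew(\delta(y)-\theta)^2$ at $\epsilon=0$. This must vanish whenever the perturbation preserves the constraints.

First take $w=w_1(\theta)w_2(z)$, with $w_2$ orthogonal under $N(0,1)$ to the polynomials of degree at most $r$. By $L_1$–$L_\infty$ duality, $(\delta(\cdot)-\theta)^2$ is a polynomial for $\pi_0$-almost every $\theta$. Since $\beta_\infty(t)>0$, there are two such values of $\theta$. Subtracting shows that $\delta$ is a polynomial.

Let $g$ be the density of $y$. Then $\delta(y)=y+(\log g)'(y)$ and $-C(1+y^2)\le\log g(y)\le0$. So $\log g$ is quadratic, and $\pi_0$ is a nondegenerate normal law. This is impossible for $p=\infty$.

For $p<\infty$, take $w=w_1(\theta)$ orthogonal to $1$ and $|\theta|^p$. It follows that the risk function of $\delta$ is a linear combination of $1$ and $|\theta|^p$. For a normal prior this risk function is a polynomial of degree exactly two. Hence $p=2$, a contradiction. □

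**Proof of Theorem 6.1.** Fix a level $j$. Let $\theta=\sqrt T\alpha_j$ and $\zeta_k=\max_i|z^{(i)}_{j,k}|$, so that $E\zeta_k^{2l}\le C$.

(A) *One layer, $l\ge4$.* Put $\delta=(\Delta_\lambda(\theta_k))_k$ and
$$u=\sum_k\min\{|\theta_k|,\lambda\}^l,\qquad v=n\lambda^{2-l},\qquad w_\lambda=uv/n,\qquad N_\lambda=\#\{k:|\theta_k|>\lambda/4\}.$$
Then $\|\delta\|^2\le2^lw_\lambda$. We claim that
$$E\|\widehat\delta_\lambda-\delta\|^2\le C\big(b_j+\min\{w_\lambda,n\lambda^{2-r'}\}+N_\lambda\big).\tag{8.13}$$
Note that $v^2/n=n\lambda^{2-r'}$.

For a nonrandom set $G\subset\{k:|\theta_k|\le\lambda\}$ let $S_G=\sum_{k\in G}(Y_k-\theta_k^l)$. Expanding the product and using Proposition 3.1(iii), we get
$$ES_G^2\le Cb_j\sum_{k\in G}(1+\theta_k^{2l-2})\le Cb_jn(1+u/v).\tag{8.14}$$

Let $C_0=2^{5l+2}$, and suppose first that $u\le C_0v$. With $G=\{k:|\theta_k|\le\lambda\}$ we have $U_\lambda\le u+S_G$. Hence
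$$E\|\widehat\delta_\lambda-\delta\|^2\le2\|\delta\|^2+2E(U_\lambda)_+^2/n\le C(w_\lambda+b_j).$$
As $w_\lambda\le C_0v^2/n$, this gives (8.13).

Now let $u>C_0v$ and $G=\{k:|\theta_k|\le\lambda/2\}$. If $\zeta_k\le\lambda/4$, then $\min\{Y_k,\lambda^l\}$ equals $Y_k$ for $k\in G$. For $k\notin G$ it is at least $(\lambda/4)^l$, because $l$ is even. If $\zeta_k>\lambda/4$, these lower bounds fail by at most $C\zeta_k^l$; here we use that $Y_k<0$ forces $|\theta_k|<\zeta_k$. Therefore
$$U_\lambda\ge4^{-l}u+S_G-C\sum_k\zeta_k^l1(\zeta_k>\lambda/4).$$
The last sum has mean $O(n\lambda^{-l})=O(v)$. By (8.14) and the inequalities of Chebyshev and Markov,
$$P(U_\lambda<4^{-l}u/2)\le C\big(b_jn/(uv)+v/u\big).$$
Outside this event the ball contains $\delta$, by the choice of $C_0$, so the projection does not increase the error. If the ball does not contain $\delta$, the error is at most $2\|\delta\|$. Thus
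$$E\|\widehat\delta_\lambda-\delta\|^2\le E\|\Delta_\lambda(y)-\delta\|^2+C(b_j+v^2/n).$$
The function $\Delta_\lambda$ is 1-Lipschitz and vanishes on $[-\lambda/2,\lambda/2]$. So the first term is at most $C(N_\lambda+n\lambda^{2-2l})$. As $v^2/n\le w_\lambda$, this proves (8.13).

(B) *Summation, $l\ge4$.* A class with $p\ge2$ is contained in one with the same $m$, $p<2$ and $r's>2m$. So let $p<2$. We use the notation of (8.4) and (8.5) with $r'$ in place of $r$, and write $\tau=\tau(j)$.

For large $T$ we have $\|\theta\|_\infty\le T/2$, so $\theta=\chi_1(\theta)+\sum_\lambda\Delta_\lambda(\theta)$. By Minkowski's inequality and (8.13),
$$TE\|\widehat\alpha_j-\alpha_j\|^2\le C\big(b_j(\log T)^2+\Lambda_j^2\big),$$
where
$$\Lambda_j=\|\chi_1(\theta)\|+\sum_\lambda\big(\min\{w_\lambda,n\lambda^{2-r'}\}+N_\lambda\big)^{1/2}.$$
We have $\|\theta\|_p^p\le Cn\tau^p$ and
$$w_\lambda\le\lambda^{2-l}\min\{\lambda,\|\theta\|_\infty\}^{l-p}\|\theta\|_p^p,\qquad N_\lambda\le\min\{n,C\lambda^{-2}w_\lambda\}.$$
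Summing geometric series in $\lambda$ gives three bounds.

- For $j\le j_0$, we get $\Lambda_j^2\le Cn(1+\log\tau)^2$.
- For $j_0<j\le j_1$, split the sum at $\lambda=\mu(j)$, where $n\tau^p\lambda^{2-p}=n\lambda^{2-r'}$. This gives $\Lambda_j^2\le Cn\mu(j)^{2-r'}=CT\Phi_{r'}(j)$.
- For $j>j_1$, split it at $\lambda=\|\theta\|_\infty$. By (2.3), $\Lambda_j^2\le C\|\theta\|_\infty^{2-p}\|\theta\|_p^p\le CT2^{-2js_*}$.

By (8.5), $T^{-1}\sum_j\Lambda_j^2$ has the asserted order. The terms $b_j$, the coarsest level and the levels $j>J$ add $T^{-\min\{1,2s_*\}}$ times a power of $\log T$. This is negligible, because each asserted exponent is smaller than $\min\{1,2s_*\}$.

(C) *The case $l=2$.* Take $\delta=\theta$, $u=\|\theta\|^2$, $v=n$, and let $G$ contain all indices. Then $U=u+S_G$ and (8.14) holds. Using $E\|y-\theta\|^2\le Cn$, the two cases of (A) give
$$TE\|\widehat\alpha_j-\alpha_j\|^2\le C(b_j+\min\{\|\theta\|^2,n\}).$$
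By (2.4), the total risk is $O(T^{-2s_*/(2s_*+1)})$. This is the assertion for $r'=2$. □

**Proof of Theorem 6.2.** We use (8.7) as a constrained risk inequality, in the spirit of Brown and Low (1996). For a large constant $A$, let $n=2^j$ be the least power of two with
$$n^{1+(r-2)s}\ge AT^{\epsilon+(r-2)/2},$$
and put $\mu=\sqrt Tn^{-s}$. Then $n\mu^{2-r}\ge AT^\epsilon$. Since $2s\epsilon<1$ and $s\ge1/2$, we have $\mu\ge1$ and $j\le J$ for large $T$.

Use the noise law $Q_\mu$ at level $j$ and $\gamma$ elsewhere. Apply Theorem 4.1 with $b=B/2$, $a=B/8$ and a small $c$. The zero vector is admissible, and so is each vector with the single entry $\sigma\mu$ at level $j$, because $\sigma\mu n^{1/2}\le\sigma\mu n^s=2c\sqrt\pi$.

By hypothesis, some $k$ has $E_0\widehat\alpha_{j,k}^2\le CT^{\epsilon-1}/n$. For this $k$, the first term in (8.7) is at most $C\mu^2/(AT)$, which is less than half of the right side if $A$ is large. The risk at the alternative is therefore at least $c_1\sigma^2\mu^2/2\asymp n^{-2s}$, as claimed. □
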